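# THE MINIMAX RISK OF MULTIVARIATE NORMAL MIXTURES AND THE ACCURACY OF CONSTRAINED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

Mixtures of $m$ normal distributions in $q$ dimensions are considered under Hathaway's constraint $\Sigma_i\ge c\Sigma_j$, with no other bounds on the parameters; $c=0$ means no constraint. For a sample of size $n$ from the model, and $N=\max(n/q^2,16)$, the minimax squared Hellinger risk is shown to be
$$\frac mn\Big\{q^2\log\log N+q\min\big(\log N,\ q\log(1/c)\big)\Big\}$$
up to universal constants, provided $m\ge2$, $c\le1/2$, $n\ge m^2q^2$ and $m\le(c^{-1}\log N)^q$. In this range the constrained maximum-likelihood estimator attains the rate if $c\ge N^{-1/q}/\log N$.

*AMS subject classifications.* Primary 62H30, 62C20; secondary 62G07.

*Key words and phrases.* Constrained maximum likelihood, Hellinger distance, minimax risk, normal mixtures.

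## 1. Introduction.

Let $g_1,\dots,g_m$ be $q$-variate normal densities with means $\mu_j$ and positive definite covariance matrices $\Sigma_j$. Let $p=\sum_j\alpha_jg_j$, where $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. For $0\le c\le1$, write $p\in\Gamma_c$ if
$$\Sigma_i\ge c\,\Sigma_j\qquad\text{for all }i,j \tag{1.1}$$
in the positive semidefinite order. Thus $\Gamma_0$ contains every mixture of $m$ normal densities. The observations $x_1,\dots,x_n$ are independent with density $p_0\in\Gamma_c$, and $L(p)=\sum_i\log p(x_i)$. Error is measured by $h^2(p,p_0)=1-\int\sqrt{pp_0}$, and the minimax risk is
$$R(n,m,q,c)=\inf_{\tilde p}\ \sup_{p_0\in\Gamma_c}E\,h^2(\tilde p,p_0).$$

For $m\ge2$ the likelihood is unbounded on $\Gamma_0$ (Day, 1969). Hathaway (1985) proved, for $q=1$, that a bound on the ratios of the scales gives a strongly consistent global maximizer, although the parameter space remains noncompact. He proposed the affine invariant constraint (1.1) for general $q$, and he asked how fast $c$ may tend to zero. For consistency in one dimension, Tan, Chen and Zhang (2006) and Tanaka (2006) gave answers; the latter allows $c=\exp(-n^a)$ with $a<1$. Consistency therefore says little about the choice of $c$. It also leaves open how accurate the estimator is, and whether another could do better.

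The available rates do not settle these questions. For bounded scales and fixed dimension, maximum likelihood attains $1/n$ up to powers of $\log n$ (Ghosal and van der Vaart, 2001; Ho and Nguyen, 2016). Lecestre (2023) obtained a bound of this kind for unrestricted univariate mixtures, using $\rho$-estimators. Doss, Wu, Yang and Zhou (2023) found the exact order $q/n$ for fixed $m$, bounded means and known common covariance. The preprint arXiv:2612.46005 studies separation-dependent rates, and points out the special role of a light component with twice the variance of another. An iterated logarithm appears in the related testing problem of Hartigan (1985).

For arbitrary covariance matrices, the closest result known to me is that of Ashtiani et al. (2020). They showed that $mq^2/\varepsilon^2$ observations are necessary and sufficient for total variation error $\varepsilon$, up to powers of $\log(mq/\varepsilon)$.

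Section 2 states bounds on $R$ that match, with universal constants, in the range given in the abstract. It also gives the corresponding results for Hathaway's estimator. Section 3 contains three lemmas, and Sections 4 and 5 prove the upper and lower bounds.

## 2. The rates.

Throughout,
$$N=\max(n/q^2,16),\qquad \ell=\log N,\qquad \log(1/0)=\infty .$$
The letters $C$ and $\kappa$ denote positive universal constants, which may change from line to line. Subscripted constants are universal and fixed.

**THEOREM 2.1.** (a) *For all $n,m,q\ge1$ and $0\le c\le1$,*
$$R(n,m,q,c)\le\frac{Cm}n\Big\{q^2\log\ell+q\min\big(\ell,\ q\log(1/c)+\log m\big)\Big\}.$$
(b) *If $m\ge2$, $0\le c\le1/2$ and $n\ge m^2q^2$, then*
$$R(n,m,q,c)\ge\frac{\kappa m}n\Big\{q^2\log\ell+q\min\big(\ell,\ q\log(1/c)\big)\Big\}.$$

The bounds have the same order when $m\le(\ell/c)^q$, which is no restriction if $c=0$. In particular, for $m\ge2$ and $\varepsilon\le\kappa m^{-1/2}$, the sample size needed to estimate an arbitrary normal mixture with risk $\varepsilon^2$ has exact order
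$$\frac m{\varepsilon^2}\Big\{q^2\log\log\frac1\varepsilon+q\log\frac1\varepsilon\Big\}.$$
No logarithm of the dimension occurs, and the number of parameters is multiplied only by an iterated logarithm. The upper bound also applies to total variation, which is at most $\sqrt2\,h$.

A *constrained maximum-likelihood estimator* will mean any estimator $\hat p\in\Gamma_c$ with $L(\hat p)\ge\sup_{\Gamma_c}L-1$. This includes the global maximizer.

**THEOREM 2.2.** *There is a constant $C_0$ with the following property. Let $0<c\le1$, $p_0\in\Gamma_c$ and*
$$n\ge C_0\,mq(q+\log m). \tag{2.1}$$
*For each $u\ge0$, with probability at least $1-Ce^{-u}$, every $p\in\Gamma_c$ satisfies*
$$L(p)-L(p_0)\le-\tfrac n4h^2(p,p_0)+Cm\{q^2\log(\ell/c)+q\log m+u\}. \tag{2.2}$$
*Consequently every constrained maximum-likelihood estimator satisfies*
$$E\,h^2(\hat p,p_0)\le Cm\{q^2\log(\ell/c)+q\log m\}/n. \tag{2.3}$$

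If (2.1) fails, (2.3) is trivial. Hence, under the conditions of Theorem 2.1(b) and $m\le(\ell/c)^q$, Hathaway's estimator attains the minimax rate whenever
$$\log(1/c)\le\log\ell+\ell/q. \tag{2.4}$$
For two components, (2.3) is sharp even when $c$ is much smaller.

**THEOREM 2.3.** *There is a constant $C_1$ such that, if $m=2$, $0<c\le1/2$ and $n\ge C_1q^2\log(\ell/c)$, every constrained maximum-likelihood estimator satisfies*
$$\sup_{p_0\in\Gamma_c}E\,h^2(\hat p,p_0)\ge\kappa q^2\log(\ell/c)/n .$$

In the setting of Theorem 2.3, the estimator therefore attains the minimax rate if and only if (2.4) holds up to a constant factor. This answers Hathaway's question with optimality in place of consistency.

Prior knowledge of $c$ can be dispensed with. Let $c(p)$ be the largest $c$ for which the components of $p$ satisfy (1.1).

**COROLLARY 2.4.** *There is a constant $C_2$ with the following property. Assume (2.1), let $p_0\in\Gamma_0$, and let $\check p$ maximize $L(p)+C_2mq^2\log c(p)$ over $\Gamma_0$ to within $1$. Then $\check p$ satisfies (2.3) with $c=c(p_0)$.*

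## 3. Three lemmas.

The first lemma is what avoids a factor $\log N$ for each parameter. Its proof combines the random separation argument of Dudley (1978) with sparse random hyperplanes. Covering numbers of polynomial images without truncation were studied by Zhang and Kileel (2023).

The following theorem of Warren (1968) is needed: $T\ge d$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(4e\Delta T/d)^d$ sign vectors in $\{-1,1\}^T$. Let $\langle v\rangle$ denote the vector $v$ with each coordinate truncated to $[-1,1]$.

**LEMMA 3.1.** *Let $P:\mathbb R^d\to\mathbb R^n$ be a polynomial map of degree at most $\Delta$, where $\Delta\ge2$. Let $b\ge1$ and $0<\varepsilon\le1$. If $J$ vectors of the form $\langle P(\theta)\rangle$ have Euclidean norms at most $\sqrt b$ and mutual distances at least $\varepsilon\sqrt b$, then $\log J\le Cd\log(\Delta/\varepsilon)$.*

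PROOF. Let $S\subset\{1,\dots,n\}$ contain each index independently with probability $1/(4b)$. Let $\xi_0,\dots,\xi_n$ be independent standard normal variables. To a vector $v$ assign the sign of $\xi_0+\sum_{i\in S}\xi_iv_i$. We show that if $v,v'$ are the untruncated versions of two of the given vectors, then their signs differ with probability at least $\kappa\varepsilon^2$.

Let $e,e'$ be the unit vectors in the directions $(1,v_S)$ and $(1,v'_S)$. Given $S$, the probability in question is their angle divided by $\pi$, which is at least $\kappa|e-e'|^2$. Put $d_i=|\langle v_i\rangle-\langle v_i'\rangle|$, $s_i=\langle v_i\rangle^2+\langle v_i'\rangle^2$, and
$$V=\sum_{i\in S}d_i^2\,1\Big\{\sum_{j\in S\setminus\{i\}}s_j<1\Big\}.$$
Since $\sum_js_j\le2b$, independence and Markov's inequality give $EV\ge\varepsilon^2/8$. It suffices to prove $V\le C|e-e'|^2$ when $V>0$.

If $s_i<1$ for all $i\in S$, then no coordinate in $S$ is truncated, and $|v_S|^2,|v_S'|^2\le2$. The zeroth coordinates of $e,e'$ are then at least $3^{-1/2}$, so $V\le|v_S-v_S'|^2\le C|e-e'|^2$.

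If instead $s_i\ge1$ for some $i\in S$, then $V=d_i^2$, and the other coordinates of $v_S$ and of $v'_S$ have norm less than one. The projections of $e,e'$ on coordinates $0$ and $i$ thus have norm at least $2^{-1/2}$. Comparing their directions gives
$$d_i\le2|\arctan v_i-\arctan v_i'|\le C|e-e'|.$$

Now take $T=d+\lceil C\varepsilon^{-2}\log J\rceil$ independent copies of the random sign. With positive probability the $J$ vectors receive distinct elements of $\{-1,1\}^T$. Each sign is that of a polynomial in $\theta$ of degree at most $\Delta$. By Warren's theorem, $x=d^{-1}\log J$ satisfies $x\le\log\{C\Delta\varepsilon^{-2}(1+x)\}$, and the result follows. □

The second lemma is a simple form of the smoothing used in PAC-Bayesian inequalities (Catoni, 2007).

**LEMMA 3.2.** *Let $\Theta\subset\mathbb R^d$ be a convex body symmetric about $0$. Let $F$ be a random convex function with $Ee^{F(\theta)}\le M$ for all $\theta\in2\Theta$. Then $E\exp(\sup_\Theta F)\le2^dM$.*

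PROOF. For $\theta\in\Theta$, Jensen's inequality bounds $e^{F(\theta)}$ by the average of $e^F$ over $\theta+\Theta$. This is at most $2^d$ times its average over $2\Theta$. □

The third lemma counts single normal densities. Let $g=\mathcal N(\mu,\Sigma)$ and $g'=\mathcal N(\mu',\Sigma')$, and let $e^{\tau_1},\dots,e^{\tau_q}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. Then
$$B(g,g'):=-\log\int\sqrt{gg'}=\tfrac14(\mu-\mu')^T(\Sigma+\Sigma')^{-1}(\mu-\mu')+\beta(g,g'),$$
where $\beta(g,g')=\frac12\sum_s\log\cosh(\tau_s/2)$. The metric $\operatorname{dist}(\Sigma,\Sigma')=\max_s|\tau_s|$ is invariant under congruence. By the Courant–Fischer theorem,
$$\text{moving either matrix a distance }a\text{ changes }\beta\text{ by at most }qa/4. \tag{3.1}$$

Fix $g$ and put $z=\Sigma^{-1/2}(x-\mu)$. For $\theta=(w,A)$, with $w\in\mathbb R^q$ and $A$ symmetric, define
$$t_\theta(x)=w^Tz+z^TAz-\operatorname{tr}A,\qquad|\theta|^2=|w|^2+\|A\|_F^2 .$$
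The dimension of $\theta$ is at most $2q^2$. Direct integration gives
$$0\le a(\theta):=\log\int ge^{t_\theta}\le2|\theta|^2\qquad\text{if }\|A\|_{\rm op}\le1/4. \tag{3.2}$$
Let $\Theta(\eta)=\{|\theta|\le\eta,\ \|A\|_{\rm op}\le1/32\}$. The *chart* with center $g$ and radius $\eta$ is the set of normal densities $ge^{t_\theta-a(\theta)}$ with $\theta\in\Theta(\eta)$.

**LEMMA 3.3.** *Let $\phi$ be a normal density, $\rho\ge1$, $0<\eta\le\rho$ and $\Lambda\ge0$. Any set $\mathcal G$ of normal densities with $B(g,\phi)\le\rho^2$ and $\beta(g,\phi)\le\Lambda$ is covered by at most*
$$\exp\big[C\{q^2\log(e\rho/\eta)+q\Lambda\}\big]$$
*charts of radius $\eta$ with centers in $\mathcal G$.*

PROOF. By affine invariance take $\phi=\mathcal N(0,I)$, and write $\beta(\Sigma)$ for $\beta(g,\phi)$. The set $\mathcal G$ is partitioned in three steps.

*Step 1.* Let $W_1,W_2$ be independent standard Wishart matrices with $\nu$ degrees of freedom. The law $Q$ of $W_2^{-1/2}W_1W_2^{-1/2}$ has Lebesgue density proportional to $\det(S)^{(\nu-q-1)/2}\det(I+S)^{-\nu}$ (Olkin and Rubin, 1964). Its density with respect to the invariant measure $\det(S)^{-(q+1)/2}dS$ is therefore proportional to $e^{-2\nu\beta(S)}$.

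Take $\nu$ to be a large universal multiple of $q$. Then $Q$ gives mass at least $1/2$ to the ball of radius $1/400$ about $I$ (Vershynin, 2018, Theorem 4.6.1). By invariance and (3.1), it gives mass at least $\frac12e^{-2\nu(\Lambda+q)}$ to the ball of that radius about any $\Sigma$ with $\beta(\Sigma)\le\Lambda$. A maximal packing thus divides $\mathcal G$ into at most $e^{C(q^2+q\Lambda)}$ classes, in each of which the covariance matrices are within distance $1/100$.

*Step 2.* Fix a covariance matrix $\Sigma_*$ in a class. For another one, $\Sigma$, put $M=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}-I$, so that $\|M\|_{\rm op}\le1$. We claim that $\|M\|_F\le C\rho$.

The log-eigenvalues of each of $\Sigma,\Sigma_*$ satisfy $\sum_s\min(\tau_s^2,1)\le C\rho^2$. Let $\mathcal V$ be the intersection of their spectral subspaces for $[e^{-1},e]$. Its codimension is at most $C\rho^2$, and the compression of $\Sigma-\Sigma_*$ to $\mathcal V$ has Frobenius norm at most $C\rho$. Let $\Pi$ be the orthogonal projection on $\Sigma_*^{1/2}\mathcal V$. Since $\Sigma_*^{-1/2}$ maps this space to $\mathcal V$ with norm at most $\sqrt e$, we have $\|\Pi M\Pi\|_F\le C\rho$. The matrix $M-\Pi M\Pi$ has rank at most $C\rho^2$ and operator norm at most $2$. This proves the claim.

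For a small $\kappa$, each class can now be divided into $(C\rho/\eta)^{q^2}$ parts on which $M$ varies by at most $\kappa\eta$ in Frobenius norm.

*Step 3.* The means in the class satisfy $\mu^T(I+\Sigma_*)^{-1}\mu\le8\rho^2$. Divide this ellipsoid into parts on which $\Sigma_*^{-1/2}\mu$ varies by at most $\kappa\eta$. By comparison of volumes, the number needed is at most
$$(C\rho/\eta)^q\det(I+\Sigma_*^{-1})^{1/2}\le(C\rho/\eta)^qe^{C(q+\Lambda)}.$$

Choose a center in each resulting cell. In its standardized coordinates, any other member is $\mathcal N(v,S)$ with $\operatorname{dist}(S,I)\le1/100$ and $|v|+\|S-I\|_F\le\eta/4$. This corresponds to $\theta=(S^{-1}v,(I-S^{-1})/2)\in\Theta(\eta)$. □

## 4. Upper bounds.

Assume (2.1) with $C_0\ge16$, so that $N=n/q^2\ge C_0m$. Writing $\ell=\log m+\log(N/m)$ gives
$$mq\ell\le n(1+\log C_0)/C_0 . \tag{4.1}$$
The constants in the lemmas below do not depend on $C_0$, which is chosen last.

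For $a\ge1$, write $X=O_e(a)$ if $P\{X>C(a+u)\}\le Ce^{-u}$ for all $u\ge0$. Up to the value of $C$, this is equivalent to $Ee^{X/C}\le e^{Ca}$. The processes below are continuous in their parameters, so suprema may be taken over countable sets. Abbreviate $h^2(p,p_0)$ to $h^2$, and $p/p_0$ to $r$.

For a normal density $g$, let $\phi$ be the first component of $p_0$ that minimizes $B(g,\phi)$. Put $B(g)=B(g,\phi)$ and $\beta(g)=\beta(g,\phi)$. Then
$$\beta(g)\le B(g),\qquad\int\sqrt{gp_0}\le\sqrt m\,e^{-B(g)}. \tag{4.2}$$
Call $g$ *remote* if $B(g)>100\ell$, and *central* otherwise.

**LEMMA 4.1.** *There is a nonnegative variable $Y=O_e(1)$ such that every remote $g$ satisfies*
$$\sum_i\Big[\log\frac{g(x_i)}{p_0(x_i)}+\frac{B(g)}8\Big]_+\le C\{q^2+q\beta(g)+Y\}, \tag{4.3}$$
$$\#\{i:g(x_i)>N^{-2}p_0(x_i)\}\le C(q^2+Y). \tag{4.4}$$

PROOF. Group the remote densities by their nearest true component, by the power of two $s$ with $s\le B(g)<2s$, and by the integer $\Lambda$ with $\Lambda-1\le\beta(g)<\Lambda$. Lemma 3.3 covers each group by $e^{C(q^2+q\Lambda)}$ charts of radius $\eta=\sqrt s/8$. For a center $\bar g$, consider the convex function
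$$F(\theta)=\tfrac12\sum_i\big[\log(\bar g/p_0)(x_i)+t_\theta(x_i)+s/2\big]_+ .$$
For $\theta\in2\Theta(\eta)$, Hölder's inequality, (3.2) and (4.2) give
$$\int\sqrt{\bar ge^{t_\theta}p_0}\le\Big(\int\bar ge^{2t_\theta}\Big)^{1/4}\Big(\int\sqrt{\bar gp_0}\Big)^{1/2}\le m^{1/4}e^{-3s/8}.$$
Since $s\ge50\ell$, it follows that $Ee^{F(\theta)}\le(1+m^{1/4}e^{-s/8})^n\le e^{n/N}=e^{q^2}$.

Apply Lemma 3.2, sum over the charts, and combine the groups with the summable weights $(ms2^\Lambda)^{-1}$. In its chart, $g\le\bar ge^{t_\theta}$. Also $2\log(ms)\le B(g)/8$. We obtain, simultaneously for all remote $g$,
$$\sum_i\big[\log(g/p_0)(x_i)+B(g)/4\big]_+\le C\{q^2+q\beta(g)+Y\}+B(g)/8 .$$
If the sum in (4.3) is positive, it is smaller than this sum by at least $B(g)/8$. This proves (4.3). Each index counted in (4.4) contributes at least $B(g)/8$ to the last sum. Division by $B(g)$ proves (4.4). □

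Put $K=2000$, and let $\psi(r)$ be $\log r$ truncated to $[-\log K,\log K]$. Then $\psi(r)\le2(\sqrt r-1)$ and $|\psi(r)|\le C|\sqrt r-1|$. Hence
$$E\psi(r)\le-2h^2,\qquad E\psi(r)^2\le Ch^2. \tag{4.5}$$

For $\Lambda\ge\log m$, put $H_\Lambda=q^2\log\ell+q\Lambda$. Let $\mathcal P_\Lambda$ consist of the mixtures in $\Gamma_0$ whose central components have $\beta(g)\le\Lambda$. Let $\mathcal Q_\Lambda$ consist of those in which all components do. By Lemma 3.3, the central densities with $\beta(g)\le\Lambda$ are covered by $e^{CH_\Lambda}$ charts of radius $\eta=1/(48\ell)$. This nonrandom cover is used in the next two proofs.

**LEMMA 4.2.** *The variable $Z_\Lambda=\sup_{p\in\mathcal P_\Lambda}\{\sum_i\psi(r(x_i))+nh^2\}$ satisfies $Z_\Lambda/m=O_e(H_\Lambda)$.*

PROOF. *Symmetrization.* We use the offset argument of Liang, Rakhlin and Sridharan (2015). Put $f=\psi(r)$ and $\tilde f=f+\lambda f^2$, where $\lambda>0$ is a constant so small that $2\lambda Ef^2\le h^2$. By (4.5),
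$$\sum_if(x_i)+nh^2\le\sum_i\{\tilde f(x_i)-E\tilde f\}-\lambda\sum_if(x_i)^2-\lambda nEf^2 .$$
Introduce an independent copy of the sample and independent random signs $\epsilon_i$. Jensen's inequality and the Cauchy–Schwarz inequality give $Ee^{sZ_\Lambda}\le Ee^{2sZ'}$ for $s>0$, where
$$Z'=\sup_{p\in\mathcal P_\Lambda}\sum_i\{\epsilon_i\tilde f(x_i)-\lambda f(x_i)^2\}.$$
It suffices to show that $Z'/m=O_e(H_\Lambda)$.

Put $y_i=\langle(r(x_i)-1)/K\rangle$. Then $\lambda f(x_i)^2\ge\kappa y_i^2$. Also $\tilde f(x_i)=\chi(y_i)$ for a fixed Lipschitz function $\chi$ on $[-1,1]$ with $\chi(0)=0$. Thus $Z'$ is at most the supremum over $p$ of
$$\Phi(y)=\sum_i\epsilon_i\chi(y_i)-\kappa|y|^2 .$$
On $[-1,1]^n$ we have $|\Phi(y)-\Phi(y')|\le C\sum_i|y_i-y_i'|$.

*Polynomial approximation.* For each center $\bar g$, apply Lemma 3.2 to
$$F(\theta)=\sum_i\log_+\frac{\bar g(x_i)e^{2t_\theta(x_i)}}{Np_0(x_i)}.$$
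By (3.2), $Ee^{F(\theta)}\le(1+2/N)^n\le e^{2q^2}$ on $2\Theta(\eta)$. The supremum $W$ of $F$ over all charts is therefore $O_e(H_\Lambda)$. Considering both $\theta$ and $-\theta$ shows that, for every $\theta\in\Theta(\eta)$, the inequality $\bar ge^{2|t_\theta|}\le eNp_0$ holds at all but $2W$ observations.

Let $T_\Delta$ be the Taylor polynomial of $e^t$ of degree $\Delta=\lceil6\ell\rceil$. Then $|e^t-T_\Delta(t)|\le2^{-\Delta}e^{2|t|}$. Together with (4.4), this shows that for every $p\in\mathcal P_\Lambda$,
$$\Big|r(x_i)-\sum_{j\ \rm central}\alpha_je^{-a(\theta_j)}\,\frac{\bar g_j(x_i)}{p_0(x_i)}\,T_\Delta(t_{\theta_j}(x_i))\Big|\le N^{-2}$$
except at $Cm(W+Y+q^2)$ observations. The exceptional set may depend on $p$.

Condition on the sample, and regard each $\alpha_je^{-a(\theta_j)}$ as a free variable. For each of the $e^{CmH_\Lambda}$ choices of charts, we obtain a polynomial map $P$ of degree at most $\Delta+1$ in at most $3mq^2$ variables. Since $nN^{-2}\le q^2$, every $y$ satisfies
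$$\sum_i|y_i-\langle P_i(\vartheta)\rangle|\le Cm(W+Y+q^2)$$
for one of these maps and some $\vartheta$.

*Chaining.* Fix $P$ and $b\ge1$. Apply Lemma 3.1 and the tail form of Dudley's entropy bound (Vershynin, 2018, Theorem 8.1.6). With conditional probability at least $1-2e^{-v}$, all vectors $y'=\langle P(\vartheta)\rangle$ with $|y'|^2\le b$ satisfy
$$\sum_i\epsilon_i\chi(y_i')\le C\sqrt{b\,(mq^2\log\ell+v)}.$$
Use this for all the maps, with $b=2^k$ and $v=CmH_\Lambda+k+u$, $k=0,1,\dots$. For $k\ge1$ and $2^{k-1}<|y'|^2\le2^k$, the negative term of $\Phi$ is at most $-\kappa2^{k-1}$. It follows that $\Phi(y')\le C(mH_\Lambda+u)$ for all $y'$, with conditional probability at least $1-Ce^{-u}$. Adding the approximation error completes the proof. □

**LEMMA 4.3.** *The variable $Z^*_\Lambda=\sup_{p\in\mathcal Q_\Lambda}\{L(p)-L(p_0)+nh^2/2\}$ satisfies $Z^*_\Lambda/m=O_e(H_\Lambda)$.*

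PROOF. Let $r^\circ$ be the part of $r$ contributed by the central components. Then
$$\log r\le\psi(r)+\sum_{j\ \rm remote}\log_+(g_j/p_0)+\log_+(2r^\circ/K).$$
Lemma 4.2 and (4.3) control the first two terms. It remains to prove
$$E\exp\sup_{p\in\mathcal Q_\Lambda}\Big\{\sum_i\log_+(2r^\circ(x_i)/K)-nh^2/2\Big\}\le e^{CmH_\Lambda}. \tag{4.6}$$

Round each $\max(\alpha_j,N^{-3})$ up to a power of two, $\bar\alpha_j$. Divide $\mathcal Q_\Lambda$ into $e^{CmH_\Lambda}$ cells according to the set of central indices, their charts and their rounded weights. For one cell, put
$$U_\theta=\sum_{j\ \rm central}\bar\alpha_j\bar g_je^{t_{\theta_j}}/p_0,\qquad F(\theta)=\sum_i\log_+(2U_\theta(x_i)/K).$$
The function $F$ is convex. A mixture $p$ in the cell, with chart coordinates $\theta'$, has $r^\circ\le U_{\theta'}$.

Fix such a $p$, and let $\theta_j\in2\Theta(\eta)$. Where $|t_{\theta_j}|$ and $|t_{\theta_j'}|$ are both at most one,
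$$\bar\alpha_j\bar g_je^{t_{\theta_j}}\le2e^3(\alpha_j+N^{-3})g_j.$$
By (3.2) and Markov's inequality with exponent $1/(8\eta)$, the complementary set has $\bar g_j$-probability at most $Ce^{-1/(8\eta)}=CN^{-6}$. The integral of $\bar g_je^{t_{\theta_j}}$ over it is at most $CN^{-3}$, by Cauchy–Schwarz. Hence $U_\theta\le41r+V$, where $V\ge0$ and $EV\le CmN^{-3}\le CN^{-2}$.

Since $(41r-K/2)_+\le164(\sqrt r-1)^2$ and $E(\sqrt r-1)^2=2h^2$,
$$Ee^{F(\theta)}\le(1+h^2/2+CN^{-2})^n\le\exp(nh^2/2+Cq^2).$$
The left side does not depend on $p$, so $h^2$ may be replaced by its infimum over the cell. Lemma 3.2 and summation over the cells give (4.6). □

The constraint enters only through the following observation. If $p,p_0\in\Gamma_c$, then by (3.1) the values of $\beta$ for the $m^2$ pairs of their components differ by at most $q\log(1/c)$. Also $1-h^2\le m\max_je^{-B(g_j)}$. Therefore
$$\max_j\beta(g_j)\le\min_jB(g_j)+q\log(1/c),\qquad\text{and}\qquad\min_jB(g_j)\le\log(2m)\ \text{ if }h^2\le\tfrac12 . \tag{4.7}$$

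PROOF OF THEOREM 2.1(a). If (2.1) fails, the asserted bound exceeds one for a suitable $C$. Indeed, either $n<mq^2$, or $\log m\le\ell$ and the expression in braces is at least $q(q+\log m)$.

Assume (2.1). Choose $\tilde p\in\Gamma_c$ to minimize, to within $1$, the continuous function
$$p\mapsto\sup_{p'\in\Gamma_c}\sum_i\psi\big(p'(x_i)/p(x_i)\big).$$
This is the construction of Baraud, Birgé and Sart (2017), applied to the truncated likelihood ratio of Huber (1965).

Put $Z=\sup_{p\in\Gamma_c}\{\sum_i\psi(r(x_i))+nh^2/2\}$ and $\Lambda=\min\{100\ell,\ \log(2m)+q\log(1/c)\}$. Every mixture belongs to $\mathcal P_{100\ell}$. By (4.7), those in $\Gamma_c$ with $h^2\le1/2$ belong to $\mathcal P_\Lambda$. Hence
$$Z\le\max(Z_\Lambda,\ Z_{100\ell}-n/4).$$
For large $C_0$, Lemma 4.2 and (4.1) give $Z/m=O_e(H_\Lambda)$.

Comparing $\tilde p$ with $p_0$ and using $\psi(1/r)=-\psi(r)$, we find
$$\tfrac n2h^2(\tilde p,p_0)-Z\le\sum_i\psi\big(p_0(x_i)/\tilde p(x_i)\big)\le Z+1.$$
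Taking expectations proves the bound. □

PROOF OF THEOREM 2.2. Put $\Lambda=\log(2m)+q\log(1/c)$ and $\Lambda'=100\ell+q\log(1/c)$. For $p\in\Gamma_c$, let $D(p)=L(p)-L(p_0)+nh^2/4$. There are three cases.

If $h^2\le1/2$, then $p\in\mathcal Q_\Lambda$ by (4.7), and $D(p)\le Z_\Lambda^*$.

If $h^2>1/2$ and some component is central, then $p\in\mathcal Q_{\Lambda'}$ and $D(p)\le Z^*_{\Lambda'}-n/8$. Here $H_{\Lambda'}\le H_\Lambda+100q\ell$, and by (4.1) the extra term is absorbed by $n/8$.

If all components are remote, put $B_*=\min_jB(g_j)$. Since $r\le\max_jg_j/p_0$, (4.3) and (4.7) give
$$L(p)-L(p_0)\le-nB_*/8+Cm\{q^2\log(e/c)+qB_*+Y\}.$$
For large $C_0$, the terms containing $B_*$ total at most $-n$.

Thus $m^{-1}\sup_{\Gamma_c}D=O_e(H_\Lambda)$, which is (2.2). Since $L(\hat p)\ge L(p_0)-1$, (2.3) follows. □

PROOF OF COROLLARY 2.4. Apply (2.2) with $c=c(p_0)e^{-k}$ and with $u+k$ in place of $u$, for $k=0,1,\dots$. With probability at least $1-Ce^{-u}$, every $p\in\Gamma_0$ satisfies
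$$L(p)-L(p_0)+\tfrac n4h^2\le C_2m\Big\{q^2\log\frac{\ell}{c(p_0)c(p)}+q\log m+u\Big\}$$
for a suitable $C_2$. At $p=\check p$, the penalty cancels the term containing $c(p)$. □

## 5. Lower bounds.

Let $\phi=\mathcal N(0,I)$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence. The construction hides a light component under a heavy one.

**LEMMA 5.1.** *Let $m\ge2$, $c\le1/2$, $J\ge256$ and $\delta^2=\lfloor m/2\rfloor(\log J)/(16n)$. Suppose that $f_1,\dots,f_J$ are normal densities with*
$$\int\sqrt{f_af_b}\le\tfrac14\quad(a\ne b),\qquad\mathrm{KL}(f_a,\phi)\le\log(1/\delta)-1.$$
*Suppose also that their covariance matrices $S_a$ either all satisfy $S_a\ge I$ or all satisfy $cI\le S_a\le I$. Then $R(n,m,q,c)\ge\kappa\delta^2$.*

PROOF. Put $w_a=\sqrt{f_a/\phi}$, $\alpha_a=\delta\int w_a\phi$, and
$$p_a=(1-\alpha_a)\phi+\delta\sqrt{f_a\phi}.$$
This is a mixture of two normal densities, with covariance matrices $I$ and $2(I+S_a^{-1})^{-1}$. All these matrices lie between $I$ and $2I$, or all lie between $cI$ and $I$. Also $\mathrm{KL}(p_a,\phi)\le\int(p_a-\phi)^2/\phi\le\delta^2$.

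For $a\ne b$, label the pair so that $\alpha_a\le\alpha_b$, and let $v=w_a1\{\delta w_a\le1\}$. Since $\int f_a\log_+(f_a/\phi)\le\mathrm{KL}(f_a,\phi)+1$, Markov's inequality gives $\int vw_a\phi\ge1/2$. Hence
$$\int v(p_a-p_b)\ge\delta/4,\qquad\int v^2(p_a+p_b)\le4 .$$
By Cauchy–Schwarz, $h^2(p_a,p_b)\ge\delta^2/256$.

Let $M=\lfloor m/2\rfloor$. A greedy choice gives a set $\Omega\subset\{1,\dots,J\}^M$ of at least $J^{M/4}$ words, any two of which differ in at least $M/2$ places. For $\omega\in\Omega$, define
$$p^\omega(x)=M^{-1}\sum_{k=1}^Mp_{\omega_k}(x-z_k).$$
These densities belong to $\Gamma_c$. If the points $z_k$ are far enough apart, their mutual squared Hellinger distances are at least $\delta^2/1024$.

By convexity, each has divergence at most $\delta^2$ from $M^{-1}\sum_k\phi(x-z_k)$. Since $n\delta^2\le\frac14\log|\Omega|$ and $|\Omega|\ge4$, Fano's inequality shows that every estimator of $\omega$ has average error probability at least $1/4$. The result follows from the triangle inequality for $h$. □

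PROOF OF THEOREM 2.1(b). It suffices to treat $N\ge N_0$, for a large integer $N_0$. For smaller $N$ the asserted rate is bounded by a constant, and the risk is at least its value at $n=N_0q^2$.

Put $\Lambda=\min\{\ell/5,\ q\log(1/c)\}$. We construct families with $\mathrm{KL}(f_a,\phi)\le\ell/5$ that satisfy the affinity and covariance conditions of Lemma 5.1. The first has $\log J\ge\kappa q^2\log\ell$, and the second has $\log J\ge\kappa q\Lambda$. The second is needed only when $\Lambda/q$ exceeds a large constant, and both then have at least $256$ members.

After discarding members we may assume $\log J\le q^2\ell$. Then $\delta^2\le m\ell/N\le\ell N^{-1/2}$, so that $\log(1/\delta)-1\ge\ell/5$. Lemma 5.1 then gives the theorem.

Let $q\ge2$ and $k=\lfloor q/2\rfloor$. For an orthogonal projection $\Pi$ of rank $k$ and $\lambda>0$, put $f_\Pi=\mathcal N(0,I+(\lambda-1)\Pi)$ and $\tau=(\lambda-1)^2/(4\lambda)$. Then
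$$\mathrm{KL}(f_\Pi,\phi)=\tfrac k2(\lambda-1-\log\lambda)\le2k\tau.$$
In terms of the principal angles $\zeta_s$ between the ranges of $\Pi$ and $\Pi'$,
$$\int\sqrt{f_\Pi f_{\Pi'}}=\prod_{s=1}^k(1+\tau\sin^2\zeta_s)^{-1/2}\le\big(1+\tfrac\tau2\|\Pi-\Pi'\|_F^2\big)^{-1/2}.$$
For $0<\varepsilon<1$, there are at least $(\kappa/\varepsilon)^{k(q-k)}$ such projections at mutual Frobenius distances at least $\varepsilon\sqrt k$ (Szarek, 1982; Pajor, 1998). When $k\tau$ is large, the choice $\varepsilon^2=30/(k\tau)$ gives affinities at most $1/4$ and
$$\log J\ge(q^2/10)\log(\kappa k\tau).$$

For the first family, choose $\lambda>1$ with $k\tau=\ell/10$. For the second, choose $\lambda=e^{-\Lambda/q}\ge c$. The divergence is then at most $\Lambda/4$, and $\tau\ge e^{\Lambda/q}/8$. Both families have the required size.

Finally let $q=1$. The first family consists of the densities $\mathcal N(\mu,1)$ with $\mu\in4\mathbb Z$ and $\mu^2\le2\ell/5$. The second consists of the densities $\mathcal N(\mu,e^{-\Lambda})$ with $\mu\in4e^{-\Lambda/2}\mathbb Z\cap[0,1]$. In each family the affinities are at most $e^{-2}$, and the divergences and sizes are as required. □

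PROOF OF THEOREM 2.3. Put $G=q^2\log(1/c)$ and $H=q^2\log\ell+q\ell$. If $G\le C_3H$, the result follows from Theorem 2.1(b). Suppose that $G>C_3H$. Let $\delta^2=\kappa_1G/n$, where $\kappa_1$ is small and $C_3\ge1/\kappa_1$ is large. With $e_1$ the first coordinate vector, take
$$p_0=(1-\delta)\phi+\delta\,\mathcal N(e_1,I).$$
Then $p_0\in\Gamma_c$ and $\mathrm{KL}(p_0,\phi)\le2\delta^2$.

Every normal density $g$ has $h(g,p_0)\ge\kappa\delta$. By projection on the first coordinate, it suffices to check this for $q=1$. Otherwise there would be a sequence with $\delta\to0$ and $h(g,p_0)=o(\delta)$. The parameters of $g$ would be within $O(\delta)$ of those of $\phi$. Along a subsequence, $(\sqrt g-\sqrt\phi)/\delta$ would then converge in $L^2$ to $\sqrt\phi$ times a polynomial of degree at most two. This is impossible, because $(\sqrt{p_0}-\sqrt\phi)/\delta$ converges to $\frac12(e^{x-1/2}-1)\sqrt\phi$.

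By (4.2), any two-component mixture with a remote component therefore has
$$h^2\ge\kappa^2\delta^2-\sqrt2N^{-100}\ge\kappa^2\delta^2/2,$$
since $\delta^2\ge1/N$ and $N\ge C_1$ is large. It remains to show that $\hat p$ has a remote component with probability at least $1/2$.

Let $k=\lceil q/2\rceil$. Let $g_*$ be normal with mean $x_1$, with variance $1$ along the span of $x_2-x_1,\dots,x_k-x_1$, and with variance $c$ in the orthogonal directions. Then $p_*=(1-k/n)\phi+(k/n)g_*$ belongs to $\Gamma_c$. Use its second component for the first $k$ observations and its first component for the others. Since $p_0\le(2\pi)^{-q/2}$,
$$L(p_*)-L(p_0)\ge\frac G8-k\log\frac{en}k-\frac12\sum_{i\le k}|x_i-x_1|^2-\sum_{i>k}\log\frac{p_0(x_i)}{\phi(x_i)} .$$
Here $k\log(en/k)\le CH$, and the first sum has expectation at most $Cq^2$. The positive part of the last sum has expectation at most $2\kappa_1G+1$. For small $\kappa_1$ and large $C_3$, Markov's inequality shows that the right side is at least $G/16$ with probability at least $3/4$.

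Mixtures with two central components belong to $\mathcal Q_{100\ell}$. By Lemma 4.3, with probability at least $3/4$ they all satisfy $L(p)-L(p_0)\le CH<G/16-1$. When both events occur, $\hat p$ has a remote component. □

## 6. Concluding remarks.

The constraint (1.1) has two separate effects. It keeps the likelihood from rewarding thin spurious components, whose gain in the proof of Theorem 2.3 is of order $q^2\log(1/c)$. It can also make estimation easier. In the range where the bounds of Theorem 2.1 agree, the second effect disappears once $q\ge\log N/\log\log N$. The minimax rate is then $mq^2(\log\log N)/n$ with or without the constraint.

In the same range, Hathaway's estimator attains this last rate in every dimension when $1/\log N\le c\le1/2$. Letting $c$ decrease like $1/\log N$ thus costs at most a constant factor.

Several questions are not settled here. The lower bound does not cover $n<m^2q^2$ or $c>1/2$, and a gap involving $mq(\log m)/n$ remains when $m>(\ell/c)^q$. The lower bounds concern Hellinger loss only, and the rate in total variation may be smaller. The proofs use the assumption that $p_0$ belongs to the model, whereas the bound of Ashtiani et al. allows misspecification. Finally, the estimators are defined by global optimization, and no claim is made about the cost of computing them.

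## REFERENCES

ASHTIANI, H., BEN-DAVID, S., HARVEY, N. J. A., LIAW, C., MEHRABIAN, A. and PLAN, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67**, Article 32.

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207** 425–517.

CATONI, O. (2007). *PAC-Bayesian Supervised Classification.* IMS Lecture Notes–Monograph Series **56**.

DAY, N. E. (1969). Estimating the components of a mixture of normal distributions. *Biometrika* **56** 463–474.

DOSS, N., WU, Y., YANG, P. and ZHOU, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

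HARTIGAN, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **2** 807–810.

HATHAWAY, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* **13** 795–800.

HO, N. and NGUYEN, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* **44** 2726–2755.

HUBER, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* **36** 1753–1758.

LECESTRE, A. (2023). Robust estimation in finite mixture models. *ESAIM Probab. Stat.* **27** 402–460.

LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proc. 28th Conference on Learning Theory* 1260–1285.

OLKIN, I. and RUBIN, H. (1964). Multivariate beta distributions and independence properties of the Wishart distribution. *Ann. Math. Statist.* **35** 261–269.

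PAJOR, A. (1998). Metric entropy of the Grassmann manifold. In *Convex Geometric Analysis*, MSRI Publications **34** 181–188.

*Separation-dependent minimax rates for finite location-scale Gaussian mixtures.* Preprint, arXiv:2612.46005.

SZAREK, S. J. (1982). Nets of Grassmann manifold and orthogonal group. In *Proc. Research Workshop on Banach Space Theory* 169–185. Univ. of Iowa.

TAN, X., CHEN, J. and ZHANG, R. (2006). Consistency of the constrained maximum likelihood estimator in finite normal mixture models. Preprint.

TANAKA, K. (2006). Strong consistency of MLE for finite mixtures of location-scale distributions when the ratios of the scale parameters are exponentially small. arXiv:math/0609678.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

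ZHANG, Y. and KILEEL, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
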